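# Strategyproof Facility Location Mechanisms on Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic, onto, strategyproof (SP) mechanisms for locating a facility on a connected unweighted graph. Our main result covers every graph with no cycle shorter than 17, and any number of agents: every onto SP mechanism stays within distance one of a generalized median mechanism. If such a graph is not a tree, then one fixed agent can hold the facility within distance one of any vertex that lies on a cycle. The distance one cannot be removed, and a known example on the 16-cycle shows that 17 cannot be lowered. In an arbitrary graph, a single isometric cycle whose radius-16 balls are trees already has such an almost-dictator.

We then show that tree-likeness cannot be replaced by a hypothesis on the holes of the graph. Every finite graph is a retract of a graph that has the same holes and admits an anonymous, onto, SP mechanism. One construction gives a finite graph for two agents. Another gives an infinite graph of bounded degree for any number of agents.

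## 1 Introduction

A planner wants to place a facility in a network. Each of $n$ agents reports a location, and her cost is the distance from her true location to the facility. A mechanism is strategyproof (SP) if no agent can lower her cost by lying, and onto if every location can be chosen. The basic question is how the shape of the network determines which mechanisms have both properties.

For continuous networks the answer is known. On a line the mechanisms are the generalized median voter schemes [1, 2]. Schummer and Vohra [3] settled all continuous graphs: median schemes extend to trees, while on the part of a graph spanned by its cycles one agent is a dictator.

When agents and facility are confined to vertices, ties create additional mechanisms. Dokow et al. [4] characterized them on lines, and proved that on cycles of length at least 22 the facility is always within distance one of a fixed agent. They also found anonymous mechanisms on short cycles, so the theorem of Schummer and Vohra fails for discrete graphs in general. Filimonov and Meir [5] characterized the mechanisms on discrete trees by describing how the facility may respond to the move of one agent. Their aim was to learn which features of these results are due to the topology of the graph. They left open how their description relates to median schemes.

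We prove a discrete counterpart of the whole Schummer–Vohra theorem, under the weakest possible assumption on the girth. We also show that the dictator is not a purely topological phenomenon. A long cycle forces one when the graph around it is locally a tree, but an arbitrarily long hole need not force one otherwise.

### 1.1 Structure and Contribution

Section 3 fixes notation, and Section 4 defines median mechanisms on a general graph. All graphs are connected and unweighted, and all mechanisms are deterministic.

Section 5 contains the main result, Theorem 5.1. On a finite or infinite graph of girth at least 17, every onto SP mechanism is within distance one of a median mechanism. This extends the cycle theorem of [4] to all such graphs, and on trees it relates the mechanisms of [5] to those of [3]. Theorem 5.2 allows short cycles elsewhere in the graph. It gives an almost-dictator on any isometric cycle whose radius-16 balls are trees.

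Section 6 deduces that almost all regular graphs of a fixed degree at least 3 have no anonymous, onto, SP mechanism for any $n\ge2$. It then constructs such mechanisms on graphs with prescribed holes: finite graphs for two agents, and infinite ones for any number.

## 2 Related Work

The closest works are [3, 4, 5]. Besides their theorem on long cycles, Dokow et al. treated short cycles, for up to three agents, by computer search. We use one of their findings, only to show that our girth bound is sharp: *the cycle of length 16 has an anonymous, onto, SP mechanism for three agents* [4].

Other discrete graphs have been studied under the stronger requirements of false-name-proofness and Pareto optimality [6, 7]. Work on approximation in general networks has largely used the continuous model, where [3] applies [8, 9]. If strategyproofness is replaced by continuity, holes do prevent anonymous and unanimous aggregation [10].

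We borrow several tools. Option sets come from Barberà and Peleg [11]. Reduction to a few agents by merging coalitions is standard [12]. Describing median schemes by committees follows [13, 14]. Lemma 5.10 adapts the tree Pareto and depth restriction arguments of [5]. The first mechanism in Theorem 6.4 is modeled on common-ancestor and semilattice rules [6, 15].

## 3 Preliminaries

Let $G=(V,E)$ be a connected simple graph, possibly infinite, with shortest-path distance $d$. A *geodesic* is a shortest path. The *girth* is the length of a shortest cycle, and is infinite for a tree. A cycle is *isometric* if distances along it equal distances in $G$. Every shortest cycle is isometric.

A walk is *reduced* if it never immediately retraces an edge. The union of two distinct reduced walks with the same endpoints contains a cycle. If the girth exceeds $2r+1$, then every ball of radius $r$ induces a tree.

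The set of agents is $N=\{1,\dots,n\}$, and $\bar S=N\setminus S$. A mechanism is a map $f:V^n\to V$.

**Definition 3.1 (Mechanism properties).** A mechanism $f$ is **SP** if $d(a_i,f(a))\le d(a_i,f(a_i',a_{-i}))$ for all $a$, $i$ and $a_i'$. It is **onto** if its range is $V$, **unanimous** if $f(x,\dots,x)=x$ for all $x$, and **anonymous** if it is invariant under permutations of the agents.

**Lemma 3.1.** Let $f$ be SP and $z=f(a)$.

(a) Moving any agents to $z$ leaves the outcome at $z$. In particular, if $f$ is onto then it is unanimous.

(b) Agents located at a common vertex $x$ cannot bring the outcome closer to $x$ by moving together to another vertex.

(c) Let $v$ lie on a geodesic from $a_i$ to $z$, and let $z'=f(v,a_{-i})$. Then $d(v,z')=d(v,z)$, and $v$ lies on a geodesic from $a_i$ to $z'$.

*Proof.* For (a) and (b), move the agents one at a time and apply SP. For (c), equality must hold throughout
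$$d(a_i,z)\le d(a_i,z')\le d(a_i,v)+d(v,z')\le d(a_i,v)+d(v,z)=d(a_i,z).\qquad\blacksquare$$

**Definition 3.2 (Option set).** Let $f_S(x,y)$ be the outcome when $S$ is at $x$ and $\bar S$ is at $y$. The **option set** of $S$ at $y$ is $O_S(y)=\{f_S(x,y):x\in V\}$.

Suppose $f$ is onto and SP. By Lemma 3.1(a), $O_S(y)$ contains the outcome of every profile in which $\bar S$ is at $y$. Hence it contains $y$ and grows with $S$. By Lemma 3.1(b),
$$f_S(x,y)\text{ is nearest to }x\text{ in }O_S(y),\text{ and nearest to }y\text{ in }O_{\bar S}(x).\tag{1}$$
In particular, $f_S(x,y)$ is within distance $d(x,y)$ of both $x$ and $y$.

## 4 Median Mechanisms

This section describes the mechanisms of Schummer and Vohra whose parameters lie at vertices, in the language of committees. We use only the definitions and the lemma given here.

**Definition 4.1 (Core and branches).** If $G$ has a cycle, its **core** $K$ is the smallest connected subgraph containing all cycles. Deleting a bridge of $G$ leaves two vertex sets, its **sides**. A side that induces a tree is a **branch**. A bridge is **outer** if at least one of its sides is a branch.

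In a tree, every edge is an outer bridge. Otherwise $G$ consists of $K$ with a tree $T_v$ attached at each $v\in K$, and the outer bridges are the edges of these trees.

**Definition 4.2 (Committee system).** Consider pairs $(S,H)$, where $S\subseteq N$ and $H$ is a side of an outer bridge. A set $\mathcal W$ of such pairs is a **committee system** if:

1. Exactly one of $(S,H)$ and $(\bar S,V\setminus H)$ is in $\mathcal W$, and no pair $(\emptyset,H)$ is in $\mathcal W$.
2. If $(S,H),(S',H')\in\mathcal W$, then $S\cap S'\ne\emptyset$ or $H\cap H'\neq\emptyset$.
3. If $G$ has a cycle, a designated agent $i$ belongs to $S$ whenever $(S,H)\in\mathcal W$ and $H$ is a branch.

A side $H$ *wins* at profile $a$ if $(\{j:a_j\in H\},H)\in\mathcal W$. Contract the core, if there is one, and orient each edge of the resulting tree towards its winning side. Winning sides pairwise intersect by condition 2, so no node has two outgoing edges. Every winning side contains an agent, so all edges outside the finite subtree spanned by the agents point towards it. Hence there is a unique sink.

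**Definition 4.3 (Median mechanism).** The **median mechanism** $g$ of $\mathcal W$ returns this sink. If the sink is the contracted core, it returns the vertex of $K$ nearest to $a_i$.

Thus $g(a)$ lies in every winning side. If $G$ has a cycle and $a_i\in T_v$, then condition 3 gives $g(a)\in T_v$.

**Lemma 4.1.** Every median mechanism is onto and SP.

*Proof.* If all agents are at $x$, the winning sides are those containing $x$, and the outcome is $x$. By conditions 1 and 2, a pair in $\mathcal W$ stays in $\mathcal W$ when $S$ is enlarged.

Suppose agent $j$ changes the outcome from $u$ to $u'$ by misreporting. Consider the first edge of a geodesic from $u$ to $u'$. If it is an outer bridge, then the side of $u$ has stopped winning, so $a_j$ lies on that side. Otherwise $u\in K$ and $u'\notin T_u$, which forces $j=i$ and $a_i\in T_u$. In both cases $d(a_j,u')=d(a_j,u)+d(u,u')$. $\blacksquare$

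## 5 SP Mechanisms on Locally Tree-Like Graphs

Throughout this section $f$ is onto and SP.

### 5.1 Basic Mechanism Properties

**Definition 5.1 (Decisive).** A coalition $S$ is **decisive** on $U\subseteq V$ if $d(f(a),x)\le1$ whenever all members of $S$ are at the same vertex $x\in U$. Agent $i$ is a **1-dictator** on $U$ if $\{i\}$ is decisive on $U$.

Equivalently, $S$ is decisive on $U$ if, for each $x\in U$, all of $O_{\bar S}(x)$ is within distance one of $x$.

**Definition 5.2 (Exposed).** A cycle $C$ is **exposed** if it is isometric and every ball of radius 16 centered on $C$ induces a tree.

**Theorem 5.1.** Let $G$ have girth at least 17, and let $f$ be onto and SP. There is a median mechanism $g$ such that
$$d(f(a),g(a))\le1\quad\text{for every profile }a.$$
If $G$ is not a tree, then $f$ has a 1-dictator on the core.

**Theorem 5.2.** In any graph, every onto SP mechanism has a 1-dictator on each exposed cycle.

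We first show that the power of a coalition to pull the facility two steps propagates along walks. We then rule out two ways of sharing power on a cycle, one between two coalitions and one among three. This yields the dictator. Finally we construct $g$.

**Definition 5.3 (Clean, firm).** A vertex is **clean** if the ball of radius 6 around it induces a tree. A path $(z,p,q)$ of length two is **$S$-firm** if $p,q\notin O_{\bar S}(z)$.

In words, once $S$ gathers at $z$, the other agents cannot obtain $p$ or $q$. By (1),
$$\text{if }z\in O_S(y)\text{ and }p,q\text{ are both closer to }y\text{ than }z\text{ is, then the path }(z,p,q)\text{ is }S\text{-firm.}\tag{2}$$

#### Propagation

**Lemma 5.3.** Let $z\in O_S(y)$, and let $p$ be a neighbor of $z$ that is closer to $y$. Then $u=f_S(p,y)$ satisfies
$$u\in O_S(y),\qquad d(p,u)\le1,\qquad d(y,u)\le d(y,p).\tag{3}$$
Consequently:

(a) If $d(y,z)\ge2$, then $O_S(y)$ contains a vertex at distance 2 or 3 from $y$.

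(b) If $y$ is clean and $d(y,z)\le4$, then $O_S(y)$ contains an endpoint of every edge of the geodesic from $y$ to $z$.

*Proof.* Property (3) follows from (1). Replacing $z$ by $u$ lowers the distance to $y$ by one or two, which gives (a). In (b), $u$ is either $p$ or the next vertex towards $y$, and we continue by induction. $\blacksquare$

**Lemma 5.4.** Let $v_0,\dots,v_m$ be a reduced walk of clean vertices, with $2\le m\le4$, such that $(v_0,v_1,v_2)$ is $S$-firm.

(a) The outcome $f_S(v_0,v_m)$ is a neighbor of $v_1$ other than $v_2$.

(b) If $m=4$, then $(v_1,v_2,v_3)$ or $(v_2,v_3,v_4)$ is $S$-firm.

*Proof.* The outcome $w=f_S(v_0,v_m)$ is within distance $m$ of $v_0$ and $v_m$. So all geodesics among these three vertices lie in the radius-6 ball around $v_0$, which is a tree.

Since $w\in O_{\bar S}(v_0)$, firmness and Lemma 5.3(b) show that the path from $v_0$ to $w$ avoids the edge $v_1v_2$. The path from $v_m$ to $w$ therefore uses that edge. It has length at most $m$, and $w\ne v_1$ by firmness. This proves (a).

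If $m=4$, then $w\in O_S(v_4)$, and Lemma 5.3(b) puts $v_1$ or $v_2$ in $O_S(v_4)$. Now (2) gives (b). $\blacksquare$

**Lemma 5.5.** There is no reduced walk $v_0,\dots,v_m$ of clean vertices, with $m\ge3$, in which $(v_0,v_1,v_2)$ is $S$-firm and $(v_m,v_{m-1},v_{m-2})$ is $\bar S$-firm.

*Proof.* By Lemma 5.4(b), a shortest such walk has $m\in\{3,4\}$. Apply Lemma 5.4(a) from both ends. The vertex $f_S(v_0,v_m)=f_{\bar S}(v_m,v_0)$ is a neighbor of $v_1$ other than $v_2$, and a neighbor of $v_{m-1}$ other than $v_{m-2}$. This creates a cycle of length $m$ through a clean vertex, a contradiction. $\blacksquare$

Say that $S$ *holds* a direction of a cycle $C$ if, for any four successive vertices $v_0,v_1,v_2,v_3$ in that direction, $(v_0,v_1,v_2)$ or $(v_1,v_2,v_3)$ is $S$-firm. Repeated use of Lemma 5.4(b) gives the following.

> **(P)** If a reduced walk of clean vertices starts with an $S$-firm path and eventually runs around $C$ forever, then $S$ holds the direction in which it runs.

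#### Two coalitions

**Lemma 5.6.** Let $C$ be an isometric cycle such that all vertices within distance 3 of $C$ are clean. For every $S$, either $S$ or $\bar S$ is decisive on $C$.

*Proof.* The hypothesis implies that $C$ has length $L\ge14$, and that a vertex outside $C$ has at most one neighbor on $C$.

Suppose neither coalition is decisive, and let $T\in\{S,\bar S\}$. By Lemma 5.3(a), there are $y\in C$ and $z\in O_T(y)$ with $d(y,z)\in\{2,3\}$. Follow the geodesic from $z$ to $y$, and continue around $C$ without retracing an edge. By (2) and (P), $T$ holds a direction.

By Lemma 5.5, $S$ and $\bar S$ cannot hold opposite directions. So they hold the same direction, and neither holds the other one.

*Claim. If $y\in C$ and $z\in O_T(y)\setminus C$, then the second vertex of every geodesic from $z$ to $y$ lies on $C$.*

Take a counterexample with $d(y,z)$ minimal and second vertex $p\notin C$. Let $u$ be as in (3).

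- If $u=p$, then by minimality the third vertex $q$ of the geodesic is on $C$. Take the walk $z,p,q$.
- If $u\in C$, take the walk $z,p,u$.
- If $u\ne p$ and $u\notin C$, then by minimality $u$ has a neighbor $b\in C$. Take the walk $z,p,u,b$.

In each case the walk is reduced, starts with a $T$-firm path by (2), and enters $C$ along an edge outside $C$. It can be continued in either direction. By (P), $T$ holds both directions, a contradiction. This proves the claim.

Thus every $z\in O_T(y)$ is joined to $y$ by a geodesic that runs along $C$, apart possibly from the edge at $z$. Moreover,
$$O_T(y)\text{ contains an endpoint of every edge of this geodesic.}\tag{4}$$
To see this, apply (3) with $p\in C$ the second vertex from $z$. If $u\notin C$, the claim gives $d(y,u)=d(y,p)+1$, contrary to (3). So $u\in C$ and $d(y,u)\le d(y,p)$.

If $d(y,p)\le L/2-1$, then $u$ is $p$ or the next vertex towards $y$, and (4) follows by induction. Otherwise $z\notin C$, and $p$ is a farthest vertex of $C$ from $y$. We show that this cannot happen. Let $q$ be either neighbor of $p$ on $C$. Both $p$ and $q$ are closer to $y$ than $z$ is, so $(z,p,q)$ is $T$-firm by (2). Then $T$ holds both directions by (P), a contradiction.

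Index $C$ as $(c_j)$, modulo $L$, so that both coalitions hold the decreasing direction and $(c_0,c_{-1},c_{-2})$ is $\bar S$-firm. Let $J$ be the set of $j\in\{3,\dots,L-3\}$ for which $(c_j,c_{j-1},c_{j-2})$ is $S$-firm. It contains one of every two consecutive integers in this range.

For $j\in J$, put $w_j=f_S(c_j,c_0)$. This vertex is within distance $\min(j,L-j)$ of both $c_0$ and $c_j$. By (4) and firmness, its geodesic from $c_0$ avoids the edge $c_{-1}c_{-2}$, and its geodesic from $c_j$ avoids the edge $c_{j-1}c_{j-2}$. Also $w_j\notin\{c_{-1},c_{j-1}\}$. Consider the vertex of $C$ nearest to $w_j$.

1. It lies among $c_{j-1},\dots,c_{L-2}$. Then the geodesic from $c_0$ runs through $c_1,\dots,c_{j-1}$ and continues. Its length is at least $j$ and at most $\min(j,L-j)$. Hence $j\le L/2$ and $w_j$ is adjacent to $c_{j-1}$, so $d(c_j,w_j)\le2$.
2. It lies among $c_{-1},\dots,c_{j-2}$. Symmetrically, $j\ge L/2$ and $d(c_j,w_j)=L-j$.

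The least element of $J$ falls in case 1, and the greatest in case 2. So there are $j<j'\le j+2$ in $J$ that fall in cases 1 and 2 respectively. By (1),
$$L/2-2\le L-j'=d(c_{j'},w_{j'})\le d(c_{j'},w_j)\le4.$$
This gives $L\le12$, a contradiction. $\blacksquare$

**Lemma 5.7.** Let $G$ have girth at least 17, and let $S$ be decisive on a shortest cycle $C$. Then $\bar S$ holds neither direction of $C$, and $S$ is decisive on the core.

*Proof.* All vertices are clean. If a path $(v_0,v_1,v_2)$ on $C$ were $\bar S$-firm, Lemma 5.4(a) would put $f_{\bar S}(v_0,v_2)$ at distance two from $v_2$, where $S$ is located. This proves the first statement.

Suppose $x\in K$ and $z\in O_{\bar S}(x)$ with $d(x,z)\ge2$. A geodesic from $z$ to $x$ starts with an $\bar S$-firm path. Let $px$ be its last edge. By (P), it suffices to extend it to a reduced walk that runs around $C$.

If $px$ is an edge of $C$, continue along $C$. If it is not, and $C$ can be reached from $x$ in $G-px$, take a shortest such route and then follow $C$. In the remaining case $px$ is a bridge, and the side of $x$ contains a cycle because $x\in K$. Walk to that cycle, go around it, return to $x$, cross to $p$, and proceed to $C$. $\blacksquare$

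#### Three coalitions

We treat two settings together.

- **(I)** $G$ has girth at least 17, $C$ is a shortest cycle, and $U=K$.
- **(II)** $C$ is an exposed cycle and $U=C$.

In (II), $C$ has length at least 34, and no closed walk of length at most 33 through a vertex of $C$ contains a cycle.

**Lemma 5.8.** In either setting, there is no SP mechanism $h$ for three agents in which every pair of agents is decisive on $U$.

*Proof.* Suppose $h$ exists. Let $(k,r)=(5,1)$ in (I), and $(k,r)=(10,3)$ in (II).

*Step 1. If two agents are at the ends $x,y$ of a geodesic $P\subseteq U$ of length $\ell\le k$, then the outcome is within distance one of $P$.*

We use induction on $\ell$. The case $\ell=0$ is the hypothesis. Let $\ell\geq1$. By renaming the agents and using Lemma 3.1(a), we may write the outcome as $w=h(x,y,w)$. Each of the first two agents could join the other, so
$$d(x,w)\le\ell+1,\qquad d(y,w)\le\ell+1.$$
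Together with $P$, geodesics from $x$ and $y$ to $w$ form a closed walk $D$ of length at most $3\ell+2$.

Suppose first that $D$ contains no cycle. Then the two geodesics leave $P$ at a common vertex $q$. Assume that $t=d(q,w)\ge2$. By symmetry we may take $q\ne x$, so $t\le\ell$. Put $w'=h(q,y,w)$. Three facts hold:

- $d(q,w')=t$, by Lemma 3.1(c).
- $w'$ is within distance one of the part of $P$ from $q$ to $y$, by induction.
- $d(w,w')\le t+1$, because agent 3 could report $q$.

The first two give a reduced walk from $w$ through $q$ to $w'$, of length at least $2t$ and at most $d(w,y)+1\le\ell+2$. The third gives a strictly shorter one. Together they form a closed walk through $q$, of length at most $2\ell+3$, that contains a cycle. This is impossible in both settings, so $t\le1$.

Suppose now that $D$ contains a cycle. This can happen only in (I), with $\ell=5$ and $d(x,w)=d(y,w)=6$. Then $D$ is a cycle of length 17, so it is isometric and lies in $K$. Write it as $e_0,\dots,e_{16}$, with $x=e_0$, $w=e_6$ and $y=e_{12}$.

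Let $u=h(x,y,e_4)$. Agent 3 could report $w$, so $d(e_4,u)\le2$. By induction, applied to agents 1 and 3, $u$ is within distance one of the path $e_0,\dots,e_4$. By the girth bound, these two facts put $u$ within distance one of $e_3$ or $e_4$. Both are at distance 8 from $y$, so $d(y,u)\ge7$. But agent 2 obtains cost at most 6 by reporting $x$. This contradiction completes Step 1.

*Step 2. The outcome stays near an end of a sliding window.*

Fix agent 3 at $z\in C$. Let $L$ be the length of $C$, and define the *gain* of a vertex by $\gamma(v)=L/2-d(z,v)$. Index $C$ so that $\gamma(c_j)=|j-\theta|$ whenever $|j-\theta|\le L/2$, where $\theta\in\{0,\frac12\}$. Agent 3 can join either of the other agents, so for $x,y\in C$,
$$\gamma(h(x,y,z))\ge\max(\gamma(x),\gamma(y))-1.\tag{5}$$

For $-k\le j\le1$, consider the window $c_j,\dots,c_{j+k}$ and the outcome $u_j=h(c_j,c_{j+k},z)$. Let $M\ge k/2$ be the larger gain of the two ends. We claim that $u_j$ is within distance $r$ of an end.

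In (II), Step 1 and (5) put $u_j$ within distance one of a window vertex of gain at least $M-2$. Every such vertex is within distance two of an end, and the claim follows.

In (I), suppose the claim fails. The vertices $c_{j+2}$ and $c_{j+3}$ have gain at most $M-2$, so (5) excludes them. By Step 1, $u_j$ then lies outside $C$ and is adjacent to an inner vertex $c$ of the window. Since $\gamma(c)\le M-1$, (5) gives $d(z,u_j)\le d(z,c)$. A geodesic from $z$ to $u_j$ therefore differs from the walk that follows a shortest arc of $C$ from $z$ to $c$ and then steps to $u_j$. As $L$ is the girth,
$$L\le d(z,u_j)+d(z,c)+1\le d(z,u_j)+L/2+1.$$
Thus $\gamma(u_j)\le1<M-1$, contradicting (5).

*Step 3. The outcome cannot change ends.*

By (5), both $u_{-k}$ and $u_1$ have gain at least $k-1$. Vertices within distance $r$ of $c_0$ or $c_1$ have gain at most $r+1<k-1$. So $u_{-k}$ is within distance $r$ of the left end of its window, and $u_1$ of the right end of its window. Hence for some $j$,
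$$d(c_j,u_j)\le r\qquad\text{and}\qquad d(c_{j+k+1},u_{j+1})\le r.$$

Let $u=h(c_{j+1},c_{j+k},z)$. Agent 1 could obtain $u_j$, and agent 2 could obtain $u_{j+1}$. So $u$ is within distance $r+1$ of both $c_{j+1}$ and $c_{j+k}$.

In (II) this is impossible, since these vertices are 9 apart and $r+1=4$. In (I) they are 4 apart, so $u$ is their midpoint $c_{j+3}$. One of them has gain $\gamma(c_{j+3})+2$, contradicting (5). $\blacksquare$

**Lemma 5.9.** In either setting, $f$ has a 1-dictator on $U$.

*Proof.* The coalition $N$ is decisive on $C$ and the empty coalition is not. Take a minimal coalition $S$ that is decisive on $C$. Suppose it splits into nonempty sets $S_1,S_2$, and put $S_3=\bar S$.

Lemma 5.6 applies in both settings, and shows that $\bar S_1$ and $\bar S_2$ are decisive on $C$. So the union of any two of $S_1,S_2,S_3$ is decisive on $C$. It is then decisive on $U$, by Lemma 5.7 in setting (I). Merging each of the three sets into one agent gives an SP mechanism by Lemma 3.1(b), contrary to Lemma 5.8.

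Hence $S$ is a single agent. It is decisive on $U$, again by Lemma 5.7 in setting (I). $\blacksquare$

This proves Theorem 5.2 and the last sentence of Theorem 5.1.

### 5.2 Our Characterization

It remains to construct the median mechanism. Let $qp$ be an outer bridge, let $H$ be the side containing $p$, and put $H^\circ=H\setminus\{p\}$. Call $(S,H)$ **forced** if $O_S(q)$ meets $H^\circ$.

**Lemma 5.10.** If $f(a)\in H^\circ$ and $S=\{j:a_j\in H\}$, then $(S,H)$ is forced.

*Proof.* First, the outcome cannot be in $H^\circ$ when no agent is. Otherwise, move the agents to $p$ one at a time. By Lemma 3.1(c) the outcome stays in $H^\circ$, which contradicts unanimity.

Starting from $a$, we now move the agents of $\bar S$ to $q$ one at a time. Before each move we gather $S$ at the current outcome, which does not change it. It suffices to show that the outcome stays in $H^\circ$.

Let $b$ be the current profile, with $S$ at $z=f(b)\in H^\circ$ and $\bar S$ outside $H$. Put $m=d(q,z)\ge2$. Let $b'$ result from moving $j\in\bar S$ to $q$, and let $z'=f(b')$. By Lemma 3.1(c), $d(q,z')=m$. If $z'\notin H^\circ$, then $z'\notin H$, and so $d(z,z')=2m$.

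In that case, let $y$ and $y'$ be the outcomes when $S$ moves to $p$ in $b$ and $b'$ respectively. Lemma 3.1(b) gives $d(z,y')\ge2m$, and therefore $d(q,y')\ge m$. It also gives $d(p,y)\le m-1$. By the first paragraph $y\notin H^\circ$, so $d(q,y)\le\max(1,m-2)<m$. Thus agent $j$, located at $q$, gains by reporting $b_j$, a contradiction. $\blacksquare$

*Proof of Theorem 5.1.* Identify a pair $(S,H)$ with the subset $S\cup H$ of the disjoint union $N\sqcup V$. Let $\mathcal F$ consist of all forced pairs and the set $N$. If $G$ has a cycle, add the set $\{i\}\cup K$, where $i$ is the 1-dictator on the core. We show that the members of $\mathcal F$ pairwise intersect.

A forced pair has $S\ne\emptyset$, since $O_\emptyset(q)=\{q\}$. So every member meets $N$.

Suppose $(S,H)$ and $(S',H')$ are forced and disjoint, with bridges $qp$ and $q'p'$. Choose $z\in O_S(q)\cap H^\circ$ and $z'\in O_{S'}(q')\cap H'^\circ$. Since $S'\subseteq\bar S$, we have $z'\in O_{\bar S}(q')$. A geodesic from $z$ to $z'$ has length at least 3 and passes through $q$ and $q'$. By (2), it starts with an $S$-firm path, and its reversal starts with an $\bar S$-firm path. This contradicts Lemma 5.5.

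Suppose a forced pair $(S,H)$ misses $\{i\}\cup K$. Then $H$ is a branch, and $O_{N\setminus\{i\}}(q)$ contains some $z\in H^\circ$. Walk from $z$ to $q$, then to a shortest cycle, and around it. By (2) and (P), $N\setminus\{i\}$ holds a direction of that cycle. This contradicts Lemma 5.7.

Extend $\mathcal F$ to a maximal pairwise intersecting family of subsets of $N\sqcup V$, using Zorn's lemma if $G$ is infinite. Such a family contains exactly one of any two complementary sets. Indeed, if it contained neither, each would be disjoint from some member, and those two members would be disjoint.

The pairs $(S,H)$ in this family therefore form a committee system. Meeting $N$ excludes $S=\emptyset$, and meeting $\{i\}\cup K$ gives condition 3. Let $g$ be its median mechanism.

Suppose $u=g(a)$ and $w=f(a)$ satisfy $d(u,w)\ge2$. Let $up$ be the first edge of a geodesic from $u$ to $w$.

If $up$ is an outer bridge, let $H$ be the side of $p$. Then $w\in H^\circ$, so $H$ wins by Lemma 5.10. But $g(a)=u\notin H$, a contradiction.

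Otherwise $u\in K$, $a_i\in T_u$ and $w\notin T_u$. So $u$ lies on a geodesic from $a_i$ to $w$. By Lemma 3.1(c), moving agent $i$ to $u$ leaves the outcome at distance at least two from $u$. This is impossible, since $i$ is a 1-dictator on $K$. $\blacksquare$

**Sharpness.** The anonymous mechanism of [4] on the 16-cycle has no 1-dictator, so the bound 17 cannot be lowered.

The distance one is also needed. On a finite graph of minimum degree at least two, the median mechanisms are the dictatorships. Fix an edge $xx'$. Return $x'$ if $a_1=x$ and agent 2 is strictly closer to $x'$ than to $x$, and return $a_1$ otherwise. This mechanism is onto and SP, but it is not a dictatorship.

## 6 Anonymous Mechanisms

**Corollary 6.1.** Let $n\ge2$. Suppose $G$ has finite girth at least 17, or has an exposed cycle. Then no onto SP mechanism is anonymous. Moreover, every deterministic SP mechanism has approximation ratio at least $\frac78(n-1)$ for the sum of costs.

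*Proof.* Let $C$ be a shortest or an exposed cycle, respectively. Under anonymity, every agent would be a 1-dictator on $C$. This fails when two agents are at distance three on $C$.

For the ratio we argue as in [4, 8]. A mechanism with finite ratio is unanimous, so it has a 1-dictator on $C$. Place her on $C$, and place all other agents at a farthest vertex of $C$, at distance $D\ge8$. The total cost is at least $(n-1)(D-1)$, while the optimum is at most $D$. $\blacksquare$

**Corollary 6.2.** Fix $\Delta\ge3$. With probability tending to one as its size grows, a uniformly random $\Delta$-regular graph has no anonymous, onto, SP mechanism for any $n\ge2$.

*Proof.* We use three standard facts [16]. With probability tending to one, the graph is connected. For each fixed $s$, with probability tending to one, no subgraph on at most $s$ vertices has more edges than vertices. For each fixed $L$, the number of $L$-cycles converges to a Poisson variable with mean $(\Delta-1)^L/(2L)$.

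Fix $L\ge34$. An $L$-cycle that is not exposed has a shortcut or a short cycle nearby. It then lies in a subgraph of bounded size with more edges than vertices. So the probability that there is no exposed cycle has limit superior at most $\exp(-(\Delta-1)^L/(2L))$. Let $L$ grow and apply Corollary 6.1. $\blacksquare$

### Graphs with holes

These results suggest that any long cycle that cannot be contracted through short cycles should force an almost-dictator. We show that this is false.

For $\ell\ge4$, let $\pi_\ell(G)$ be the fundamental group of the complex obtained by attaching a disc to every cycle of length at most $\ell$. It records the holes of $G$ that are longer than $\ell$. The strong product $G\boxtimes Y$ is the graph on $V(G)\times V(Y)$ whose distance is $\max(d_G,d_Y)$.

**Definition 6.1 (Thickening).** A **thickening** of $G$ is a graph $G\boxtimes Y$, where $Y$ is connected and $\pi_4(Y)$ is trivial.

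**Lemma 6.3.** In a thickening $X$ of $G$, each copy $G\times\{y\}$ is an isometric retract. Its inclusion induces an isomorphism $\pi_\ell(G)\cong\pi_\ell(X)$ for every $\ell\ge4$.

*Proof.* Projection onto the copy does not increase distances. It sends cycles of length at most $\ell$ to closed walks of length at most $\ell$, which are contractible. So the induced map is injective.

Using triangles, replace each diagonal step of a closed walk by a $G$-step and a $Y$-step. Using 4-cycles, move all $G$-steps before all $Y$-steps. The $Y$-steps then form a closed walk, which is contractible. So the map is surjective. $\blacksquare$

**Theorem 6.4.** Let $G$ be any finite connected graph.

(a) Some infinite thickening of $G$, of bounded degree, has an anonymous, onto, SP mechanism for every number of agents.

(b) Some finite thickening of $G$ has an anonymous, onto, SP mechanism for two agents.

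*Proof.* Fix an order on $V(G)$ for breaking ties.

(a) Let $Y$ be the ray $0,1,2,\dots$, and define
$$A(x,s)=\{(y,t):d_G(x,y)\le t-s\}.$$
The mechanism returns the vertex of $\bigcap_jA(a_j)$ with least second coordinate. It is well defined, anonymous and unanimous. An agent at $(x,s)$ has cost $t-s$ for any vertex $(y,t)\in A(x,s)$.

Suppose agent $i$, located at $(x,s)$, misreports and obtains $(y,t)$ at cost $c$. Then $d_G(x,y)\le c$, so $(y,s+c)\in A(x,s)$. Also $s+c\ge t$, so $(y,s+c)\in A(a_j)$ for every $j\ne i$. The truthful outcome therefore has second coordinate at most $s+c$, and costs her at most $c$.

(b) We replace the ray by a finite oriented graph in which one can always move forward.

Let $F$ be the complete bipartite graph between the seven points and the seven lines of the Fano plane. Orient an edge from the point to the line if they are incident, and from the line to the point otherwise. Any two points lie on a common line, and any two lines miss a common point. Hence any two vertices on the same side have a common out-neighbor.

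Let $A(\beta)$ consist of $\beta$ and its out-neighbors. Fix a symmetric function $\mu(\alpha,\beta)\in A(\alpha)\cap A(\beta)$ as in the table.

| Case | $\mu$ | $(d(\alpha,\mu),d(\beta,\mu))$ | Possible $(d(\alpha,\varepsilon),d(\beta,\varepsilon))$ for $\varepsilon\in A(\beta)$ |
|---|---|---|---|
| $\alpha=\beta$ | $\alpha$ | $(0,0)$ | $(0,0),(1,1)$ |
| $\beta\to\alpha$ | $\alpha$ | $(0,1)$ | $(0,1),(1,0),(2,1)$ |
| $\alpha\to\beta$ | $\beta$ | $(1,0)$ | $(1,0),(2,1)$ |
| distinct, same side | a common out-neighbor | $(1,1)$ | $(1,1),(2,0)$ |

The table shows that for every $\varepsilon\in A(\beta)$,
$$d(\alpha,\varepsilon)\ge d(\alpha,\mu),\qquad d(\alpha,\varepsilon)-d(\beta,\varepsilon)\ge d(\alpha,\mu)-d(\beta,\mu).\tag{6}$$

Let $Y$ be the Cartesian product of $m\ge\max(1,\operatorname{diam}G)$ copies of $F$, so that $d_Y$ is the sum of the coordinate distances. Every cycle of $F$ longer than four has a chord, and steps in different coordinates commute across 4-cycles. Hence $\pi_4(Y)$ is trivial.

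Given reports $(x,\alpha)$ and $(y,\beta)$ in $G\boxtimes Y$, compute $\mu=\mu(\alpha,\beta)$ coordinatewise. Put
$$p=d_Y(\alpha,\mu),\quad q=d_Y(\beta,\mu),\quad D=d_G(x,y),\quad t=\max\Big(0,\Big\lceil\frac{D-p-q}{2}\Big\rceil\Big).$$

The vectors $\alpha$ and $\beta$ agree in at least $m-p-q\ge D-p-q$ coordinates, and hence in at least $t$. Obtain $\varepsilon$ from $\mu$ by replacing the entry in each of the first $t$ such coordinates with a fixed out-neighbor of it. Then $d_Y(\alpha,\varepsilon)=p+t$ and $d_Y(\beta,\varepsilon)=q+t$.

These two numbers sum to at least $D$. So there is a first vertex $z\in V(G)$ with $d_G(x,z)\le p+t$ and $d_G(y,z)\le q+t$. The mechanism returns $(z,\varepsilon)$. It is anonymous and unanimous, and the first agent's cost is $p+t$.

Whatever the first agent reports, the outcome $(z',\varepsilon')$ has $\varepsilon'_k\in A(\beta_k)$ for all $k$, and $d_G(y,z')\le d_Y(\beta,\varepsilon')$. Let $c$ be her true cost for this outcome. Summing (6) over the coordinates gives $c\ge p$, and also
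$$2c\ge d_Y(\alpha,\varepsilon')+d_G(x,z')\ge d_Y(\alpha,\varepsilon')+D-d_Y(\beta,\varepsilon')\ge D+p-q.$$
Since $c$ is an integer, $c\ge p+t$. By symmetry the mechanism is SP. $\blacksquare$

Take $G$ to be a long cycle in (b). Every vertex of the thickening then lies on a long isometric cycle that cannot be contracted through shorter ones. Yet two agents at distance $D$ on such a copy of $G$ each have cost $\lceil D/2\rceil$, so neither is close to being a dictator.

## 7 Conclusion and Open Questions

On graphs of girth at least 17, the continuous theory of Schummer and Vohra survives discretization with an error of one edge. In arbitrary graphs, an isometric cycle has an almost-dictator when the balls of radius 16 along it are trees. Without a local hypothesis, the holes of a graph do not force one.

Theorem 5.1 determines the onto SP mechanisms only up to distance one. It does not say which perturbations of a median mechanism are SP. On trees this is answered by [5], and it would be useful to have a similar test for all graphs of large girth. Weighted graphs are also not covered.

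Finally, Theorem 6.4 leaves open whether a *finite* graph with an arbitrarily long hole can have an anonymous, onto, SP mechanism for three or more agents.
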